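# The Cost of Checking a Shared Representation in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples are needed to solve every one of $M$ linear bandit tasks to accuracy $\epsilon$ when their $d$-dimensional parameters lie in an unknown $k$-dimensional subspace. The answer is $\widetilde\Theta\big((d^2k+Mk^2+M\kappa)/\epsilon^2\big)$, where $\kappa/\epsilon^2$ is the cost of checking that a task fits the representation learned so far. On the unit ball with unit-norm parameters, $\kappa=\min\{d,\epsilon^{-2}\}$. This disproves the pure exploration bound stated by Yang et al. [2022], which has no third term. With unknown norms, $\kappa=d$. In the worst case over action sets, $\kappa=d\sqrt k$, both for estimation and for best-arm identification. For identification, the term disappears on every action set once the optimal values are known. One lifelong algorithm attains all four rates without task diversity, and the lower bounds hold even when tasks can be interleaved.

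## 1 Introduction

This paper settles the minimax sample complexity of pure exploration in lifelong linear bandits with a shared representation.

A lifelong learner meets related tasks one at a time and reuses the features it has found. In linear bandits, these features form a $k$-dimensional subspace of $\mathbb R^d$ that contains all task parameters. Two costs are then expected. Learning the subspace should take about $d^2k/\epsilon^2$ samples, and solving a task inside it should take about $k^2/\epsilon^2$.

A learner that must be right on every task also has to notice when its features are inadequate. Yang et al. [2022] proposed a way to do so at no extra cost. Their parameters have norm one, so a short estimate signals a missing direction. They stated a total of $\widetilde O((d^2k+Mk^2)/\epsilon^2)$ samples. Duong et al. [2024] pointed out an invalid inequality in the proof, which left the statement itself undecided. We ask the question behind the norm test:

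> **How many samples does it take to confirm that a task contains nothing new?**

The answer depends on the action set and on what is known about the rewards. It can far exceed the cost of solving the task in the true subspace.

### 1.1 Main Contributions

We prove the following rates, each with upper and lower bounds that match up to logarithmic factors.

| Action set | Side information | Goal | Samples $\times\ \epsilon^2$ |
|---|---|---|---|
| unit ball | all norms equal one | estimation | $d^2k+Mk^2+M\min\{d,\epsilon^{-2}\}$ |
| unit ball | none | estimation | $d^2k+Mk^2+Md$ |
| worst case | none | estimation or identification | $d^2k+Mk^2+Md\sqrt k$ |
| worst case | optimal values | identification | $d^2k+Mk^2$ |

- First, we resolve the setting of Yang et al. [2022]. Unit norms do permit a check whose cost is independent of $d$, but that cost is $\epsilon^{-4}$. An uncertainty of order $\epsilon^2$ in the norms removes the benefit.
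- Second, we treat arbitrary action sets, which need not contain any action orthogonal to the learned subspace. We give a check that uses $\widetilde O(d\sqrt k/\epsilon^2)$ samples. Our main technical result is a matching lower bound against all adaptive algorithms. It uses a random set of $e^{\sqrt k}$ actions in which the old features mask a new one.
- Lastly, we show that one number per task, its optimal value, removes the checking term from best-arm identification on every action set.

### 1.2 Organization

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithm and the results for the unit ball. Section 5 treats general action sets, and Section 6 concludes. The appendix contains the standard facts we use and three deferred proofs.

## 2 Related Work

**Representation learning.** Balcan et al. [2015] and Cao et al. [2022] study supervised lifelong learners that try the current features and add a new one on failure. Wang et al. [2025] study general representation classes. Our algorithm uses the same outer loop, in the form given by Yang et al. [2022]. Bounding the number of added features by a volume argument also comes from this line of work.

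**Bandits.** Regret with a shared representation is studied by Yang et al. [2021] and Hu et al. [2021] for concurrent tasks, and by Qin et al. [2022] and Duong et al. [2024, 2026] for sequential tasks. Regret is a sum over tasks and can tolerate a few badly solved ones. Our lower bounds concern a guarantee for every task, and do not contradict any regret rate.

Karnin [2016] separates finding an answer from verifying it. Foster et al. [2019] test the adequacy of a small linear model in contextual bandits. Maiti et al. [2026] estimate $\|\theta\|$ on the unit ball with $O(d\log(1/\delta)/\epsilon^2)$ samples by repeating random sign vectors, and our second check on the ball uses their device. The preprint [OVE, 2026] studies optimal-value estimation for one task on other action sets. Our testing problem has $k$ unknown nuisance coefficients under the null, and these cause the factor $\sqrt k$.

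**Most related works.** Yang et al. [2022] introduced the problem, and Duong et al. [2024] noticed the gap in the proof of their Theorem 5.1. We show that no algorithm attains the stated bound. Du et al. [2023] study best-arm identification for concurrent tasks with finitely many arms. They assume that the tasks are diverse, and their leading term depends on $k$ rather than $d$. Our results show that this is impossible in general without that assumption, and identify the rate that replaces it.

## 3 Preliminaries

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_V^2=x^\top Vx$. The $j$-th largest eigenvalue is $\lambda_j$. For a subspace $U$, the projections onto $U$ and $U^\perp$ are $P_U$ and $P_U^\perp$. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences.

Put $L=\log(dM/(\epsilon\delta))$ and $L_0=\log(d/\epsilon)$. The notation $\widetilde O$ hides powers of $L$. It hides no dependence on the number of actions.

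### 3.2 Settings

The action set $\mathcal A\subset\mathbb R^d$ is known, compact and spanning. Let $\|\theta\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,\theta\rangle|$. An instance is a matrix $\Theta=[\theta_1,\dots,\theta_M]$ of rank at most $k$ with $\|\theta_m\|_{\mathcal A}\le1$. Pulling $a$ in task $m$ returns $\langle a,\theta_m\rangle$ plus independent $\mathcal N(0,1)$ noise. Throughout,
$$2\le k\le\min\{d,M\},\qquad \epsilon\le 1/20,\qquad \delta\le1/10 .$$

**Goals.** Let $\mu_m^*=\max_{a\in\mathcal A}\langle a,\theta_m\rangle$ be the optimal value of task $m$.

- *Estimation:* output $\hat\theta_m$ with $\|\hat\theta_m-\theta_m\|_{\mathcal A}\le\epsilon$. On the unit ball this is the goal of Yang et al. [2022].
- *Identification:* output $\hat a_m\in\mathcal A$ with $\langle\hat a_m,\theta_m\rangle\ge\mu_m^*-\epsilon$.

Estimation with accuracy $\epsilon/2$ gives identification by acting greedily. An algorithm *uses $N$ samples* if, on every instance, with probability at least $1-\delta$ it answers all $M$ tasks correctly within $N$ pulls in total. In lower bounds we may stop it after $N$ pulls.

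**Protocols.** In the *lifelong* protocol, the learner answers each task before it sees the next. In the *multi-task* protocol, it samples the tasks in any adaptive order and answers at the end. We prove upper bounds in the first protocol and lower bounds in the second, so every result holds in both.

**Normalization.** The Kiefer–Wolfowitz theorem [Lattimore and Szepesvári, 2020, Theorem 21.1] gives a distribution $\pi$ on at most $d(d+1)/2$ actions with $a^\top(\mathbb E_\pi aa^\top)^{-1}a\le d$ on $\mathcal A$. For upper bounds we change coordinates so that
$$\mathbb E_\pi aa^\top=I/d,\qquad \|a\|\le1\quad(a\in\mathcal A).$$
Then $\|\theta\|_{\mathcal A}\le\|\theta\|\le\sqrt d\,\|\theta\|_{\mathcal A}$. The unit ball is already in this position.

## 4 Main Results for the Unit Ball

We state the algorithm for a general action set, since only the check changes between settings. Set
$$\alpha=\frac{\epsilon}{C_0\sqrt{\log d}},\qquad \rho=\frac{\epsilon^2}{1024\,d},\qquad \delta'=\frac{\delta}{4M},$$
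where $C_0$ is a large absolute constant. In particular, $\alpha\le\epsilon/16$.

> **Algorithm 1: Fit, Check, Extend**
>
> Initialize $U=\{0\}$. For each task $m=1,\dots,M$:
>
> 1. **Fit.** Set $V=P_U^\perp+\rho P_U$. While some $a\in\mathcal A$ has $a^\top V^{-1}a>4$, append it to a list and add $aa^\top$ to $V$. Let $a_1,\dots,a_s$ be the final list. Pull each entry $\lceil CsL/\epsilon^2\rceil$ times to get averages $\bar r_j$. Set $\tilde\theta=V^{-1}\sum_j\bar r_ja_j$.
> 2. **Check.** Run a check on $(U,\tilde\theta)$ with fresh samples. If it accepts, output its answer and move to the next task.
> 3. **Extend.** Pull each $a$ in the support of $\pi$ exactly $\lceil \pi(a)Cd^2L/\alpha^2\rceil$ times, and let $\hat\theta_m$ be the least-squares estimate from these pulls. Output it, or its greedy action. Replace $U$ by $U+\operatorname{span}(\hat\theta_m)$.

**Stage 1: Fit.** A design that ignores $U^\perp$ can amplify misspecification by $\sqrt{\dim U}$ [Lattimore et al., 2020]. We avoid this with a regularized design, in the spirit of Camilleri et al. [2021]. By Lemma A.1, the stage uses $\widetilde O((\dim U)^2/\epsilon^2)$ samples, and with probability at least $1-\delta'$,
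$$\|\tilde\theta-\theta_m\|_{\mathcal A}\le2\operatorname{dist}(\theta_m,U)+\epsilon/8. \tag{1}$$

**Stage 2: Check.** A check either rejects, or accepts and returns an answer. We call it *valid* if, whenever (1) holds, both of the following hold with probability at least $1-\delta'$:

- if it accepts, its answer is correct;
- if $\operatorname{dist}(\theta_m,U)\le\alpha$, it accepts.

**Stage 3: Extend.** A rejected task is learned from scratch and its estimate becomes a feature. The algorithm never uses the value of $k$.

**Theorem 4.1.** *Let $\mathcal A$ be the unit ball and let the goal be estimation.*

*(a) If all parameters are known to have norm one, put $\kappa=\min\{d,\epsilon^{-2}\}$.*

*(b) If the norms are unknown, put $\kappa=d$.*

*In each case Algorithm 1 uses $\widetilde O\big((d^2k+Mk^2+M\kappa)/\epsilon^2\big)$ samples, and every algorithm needs $\Omega\big((d^2k+Mk^2+M\kappa)/\epsilon^2\big)$. The lower bound in (b) holds even if all norms lie in $[1-9\epsilon^2,1]$.*

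For $k=2$, $\epsilon=d^{-1/2}$ and $M=d^2$, part (a) gives $\Omega(d^4)$, whereas Theorem 5.1 of Yang et al. [2022] states $\widetilde O(d^3)$. A promise that the rank is exactly $k$ changes nothing. Such instances are dense among ours, and the law of $N$ observations is continuous in $\Theta$ in total variation.

In the lifelong protocol with $M\ge2k$, the lower bounds also survive the diversity promise $\lambda_k(\Theta\Theta^\top)\ge M/(4k)$. Any first $\lfloor M/2\rfloor$ tasks can be completed to such an instance, by cycling through an orthonormal basis of a $k$-dimensional subspace that contains them.

### 4.1 Proof of Theorem 4.1

*Proof of Theorem 4.1.* For the upper bounds, apply Lemma 4.2 with the cheapest available check from Lemma 4.3. For the lower bounds, take the larger of the bounds in Lemmas 4.4 and 4.5. ∎

The first lemma reduces the upper bounds to the design of a check.

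**Lemma 4.2.** *Let $\mathcal A$ be any action set. Suppose a valid check takes at most $\chi(u)$ pulls whenever $\dim U\le u$. Then Algorithm 1 uses $\widetilde O((d^2k+Mk^2)/\epsilon^2)+M\chi(CkL)$ samples.*

*Proof.* Put $\gamma=\alpha/4$. Stage 3 has a fixed design, so its successive errors are independent centered Gaussians with a common covariance, at most $\alpha^2I/(CdL)$. Draw them in advance, and let $E$ be the $d\times d$ matrix of the first $d$. By Fact 1 in the appendix, $\|E\|\le\gamma$ with probability at least $1-\delta/2$.

With probability at least $1-\delta$, this bound holds and every fit and check meets its guarantee. Work on this event. Each rejected task has $\operatorname{dist}(\theta_m,U)>4\gamma$, so its estimate is at distance more than $3\gamma$ from $U$. Hence the number $\tau$ of rejections is at most $d$, and all answers are correct.

Consider the $d\times\tau$ matrix of the added estimates. By Gram–Schmidt, the product of its singular values is at least $(3\gamma)^\tau$. The matrix is within $\gamma$ in spectral norm of a matrix of rank at most $k$. So all but $k$ of its singular values are at most $\gamma$, and the others are at most $\sqrt{d\tau}+\gamma\le2d$. Therefore
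$$3^\tau\le(2d/\gamma)^k,$$
and $\dim U=\tau\le CkL$. Summing the costs of the three stages finishes the proof. ∎

**Lemma 4.3.** *On the unit ball there is a valid check for estimation with $\widetilde O(d/\epsilon^2)$ pulls. If $\|\theta_m\|=1$, there is also one with $\widetilde O(\epsilon^{-4})$ pulls.*

*Proof.* Write $\theta=\theta_m$ and $\Delta=\operatorname{dist}(\theta,U)$.

For the first check, draw a uniform sign vector $\varsigma\in\{\pm1\}^d$ and let $Z=\langle\varsigma,P_U^\perp\theta\rangle^2$. Then $\mathbb EZ=\Delta^2$ and $\mathbb EZ^2\le3\Delta^4$. The action $P_U^\perp\varsigma/\sqrt d$ has mean reward $\pm\sqrt{Z/d}$, so $O(1+d/t)$ pulls distinguish $Z\le t/4$ from $Z\ge t$ with probability $3/4$. Lemma A.2 turns this into a valid check.

For the second, reject if $\tilde\theta=0$, and otherwise let $\hat a=\tilde\theta/\|\tilde\theta\|$. Since both vectors have norm one,
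$$\langle\hat a,\theta\rangle=1-\tfrac12\|\hat a-\theta\|^2 .$$
Estimate this mean to within $\epsilon^2/8$ using $CL/\epsilon^4$ pulls. Accept, with answer $\hat a$, if the estimate is at least $1-\epsilon^2/4$. Acceptance implies $\|\hat a-\theta\|^2\le3\epsilon^2/4$. If $\Delta\le\alpha$, then (1) gives $\|\tilde\theta-\theta\|\le\epsilon/4$. Hence $\|\hat a-\theta\|\le\epsilon/2$, and the check accepts. ∎

The next lemma accounts for the two expected costs. Its proof is a standard use of Assouad's method and is in the appendix.

**Lemma 4.4.** *On the unit ball, $\Omega((d^2k+Mk^2)/\epsilon^2)$ samples are needed for estimation with unit norms, and also for identification with known optimal values.*

The last lemma shows that checking must be paid for even when all tasks are identical.

**Lemma 4.5.** *On the unit ball:*

*(a) estimation with unit norms needs $\Omega(M\min\{d,\epsilon^{-2}\}/\epsilon^2)$ samples;*

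*(b) estimation with norms in $[1-9\epsilon^2,1]$ needs $\Omega(Md/\epsilon^2)$ samples;*

*(c) identification without side information needs $\Omega(Md/\epsilon^2)$ samples.*

*Proof.* Let pull $t$ be action $a_t$ in task $m_t$. Put $\beta=\sqrt{1-9\epsilon^2}\ge1-9\epsilon^2$.

(a) Under $\mathbb P_0$, every task equals $e_1$. Under $\mathbb P_{m,j}$, where $2\le j\le d$, task $m$ is changed to $\beta e_1+3\epsilon e_j$. These instances have rank at most two. No answer for task $m$ is correct under both laws, so their total variation distance is at least $0.8$. Pinsker's inequality and the chain rule give
$$1\le\mathrm{KL}(\mathbb P_0,\mathbb P_{m,j})\le\mathbb E_0\sum_{t:\,m_t=m}\big(81\epsilon^4+9\epsilon^2a_t(j)^2\big).$$
Averaging over $m$ and $j$ yields
$$1\le\frac NM\Big(81\epsilon^4+\frac{9\epsilon^2}{d-1}\Big).$$

(b) Let every unchanged task equal $\beta e_1$. The same computation holds without the term $81\epsilon^4$.

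(c) Let every task be zero under $\mathbb P_0$, and change task $m$ to $\pm3\epsilon e_j$. No action is correct for both signs, so one of the two laws is at distance at least $0.4$ from $\mathbb P_0$. Thus $\frac92\epsilon^2\,\mathbb E_0\sum_{t:\,m_t=m}a_t(j)^2\ge0.32$. Sum over $m$ and $j$. ∎

## 5 Main Results for General Action Sets

On the ball, the learner can probe a direction orthogonal to $U$. In a general action set, every reward may depend on the unknown coefficients inside $U$. Our check removes them by regression on about $k$ actions, and tests the residual. A chi-square test with $k$ degrees of freedom needs signal energy of order $\sqrt k$ [see Baraud, 2002]. The next theorem shows that no adaptive strategy avoids this loss.

**Theorem 5.1.** *On every action set, Algorithm 1 solves estimation and identification using*
$$\widetilde O\Big(\frac{d^2k+Mk^2+Md\sqrt k}{\epsilon^2}\Big)$$
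*samples. Conversely, for all $d,k,M,\epsilon$ there is an action set on which each goal needs*
$$\Omega\Big(\frac{d^2k+Mk^2+Md\sqrt k/\log(d/\epsilon)}{\epsilon^2}\Big)$$
*samples.*

**Theorem 5.2.** *Suppose $\mu_m^*$ is revealed with task $m$. On every action set, Algorithm 1 solves identification using $\widetilde O((d^2k+Mk^2)/\epsilon^2)$ samples. On the unit ball, $\Omega((d^2k+Mk^2)/\epsilon^2)$ samples are necessary.*

So the rate stated by Yang et al. [2022] is the right one for a different goal, identification with known values. On the ball, the optimal value is exactly the norm.

### 5.1 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* The upper bound follows from Lemmas 4.2 and 5.3. The lower bound for identification follows from Lemmas 4.4 and 5.4, and it transfers to estimation by acting greedily. (The proofs give the same bounds for estimation at accuracy $\epsilon$ directly: Lemmas 4.4 and 4.5 cover the ball, and the alternatives in Lemma 5.4 have gaps larger than $2\epsilon$.) ∎

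*Proof of Theorem 5.2.* Let $\hat a$ be greedy for $\tilde\theta$, and estimate its mean to within $\epsilon/4$ using $CL/\epsilon^2$ pulls. Accept $\hat a$ if the estimate is at least $\mu_m^*-3\epsilon/4$. An accepted action is $\epsilon$-optimal. If $\operatorname{dist}(\theta_m,U)\le\alpha$, then $\hat a$ is $\epsilon/2$-optimal by (1), and is accepted. So the check is valid, and Lemmas 4.2 and 4.4 apply. ∎

The general check uses leverage-score sampling, as in active regression [see Chen and Price, 2019].

**Lemma 5.3.** *On every action set there is a valid check for estimation with $\widetilde O(d\sqrt{u+1}/\epsilon^2)$ pulls, where $u=\dim U$.*

*Proof.* Write $\theta=\theta_m$, $\theta_\perp=P_U^\perp\theta$ and $\Delta=\|\theta_\perp\|$. Let $\omega(a)=d\|P_Ua\|^2/u$, with $\omega\equiv1$ if $u=0$. Then $\mathbb E_\pi\omega=1$. Draw $a$ with probability $\pi(a)(1+\omega(a))/2$, and set $g=a/\sqrt{1+\omega(a)}$. We have
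$$\mathbb E\,gg^\top=\frac I{2d},\qquad\|g\|\le1,\qquad\|P_Ug\|^2\le\frac ud. \tag{2}$$
To simulate a pull of $g$, pull $a$, scale the reward, and add Gaussian noise to restore unit variance.

Let $G$ have $b=\lceil C(u+1)\log d\rceil$ independent rows distributed as $g$. Define
$$H=\frac{2d}{b}G^\top G,\qquad Z=\min_{v\in U}(\theta-v)^\top H(\theta-v).$$

*Upper moments.* We have $\mathbb EH=I$ and $Z\le\theta_\perp^\top H\theta_\perp\le2d\Delta^2$. By (2),
$$\mathbb EZ\le\Delta^2,\qquad \mathbb EZ^2\le\Delta^4+\frac{4d^2}{b}\mathbb E\langle g,\theta_\perp\rangle^4\le\Big(1+\frac{2d}b\Big)\Delta^4 .$$

*Lower moment.* If $u=0$, then $\mathbb EZ=\Delta^2$. Otherwise, let $\mathcal E$ be the event $P_UHP_U\succeq P_U/2$. Fact 3 gives $\mathbb P(\mathcal E^c)\le ue^{-b/(16u)}\le1/(8d)$. On $\mathcal E$, minimizing the quadratic gives
$$Z\ge\theta_\perp^\top H\theta_\perp-2\|P_UH\theta_\perp\|^2 .$$
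The vector $P_UH\theta_\perp$ is a sum of independent centered terms, so
$$\mathbb E\|P_UH\theta_\perp\|^2=\frac{4d^2}b\,\mathbb E\big[\|P_Ug\|^2\langle g,\theta_\perp\rangle^2\big]\le\frac{2u}b\Delta^2 .$$
Hence $\mathbb EZ\ge(1-\frac14-\frac{4u}b)\Delta^2\ge\Delta^2/2$.

*Testing $Z$.* Pull each row $q$ times and let $\bar r\in\mathbb R^b$ hold the averages. Let $\Pi$ project onto the orthogonal complement of $GU$ in $\mathbb R^b$. Then $q\|\Pi\bar r\|^2$ is chi-square with $\operatorname{rank}\Pi\le b$ degrees of freedom and noncentrality $\zeta=qbZ/(2d)$. Its mean is $\operatorname{rank}\Pi+\zeta$, and its variance is at most $2b+4\zeta$.

By Chebyshev's inequality, $q=\lceil Cd/(t\sqrt b)\rceil$ suffices to distinguish $Z\le t/4$ from $Z\ge t$ with probability $3/4$. This takes $O(b+d\sqrt b/t)$ pulls. Apply Lemma A.2 with $R=1+2d/b$ and $h=d\sqrt b$. ∎

### 5.2 The Lower Bound for Checking

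**Lemma 5.4.** *There is an action set on which identification needs $\Omega\big(Md\sqrt k/(\epsilon^2L_0)\big)$ samples.*

We use $n$ random actions, and the choice of $n$ balances two shortcuts. With few actions, the learner can ignore the representation and pay about $d\log n/\epsilon^2$ per task. With many, it can find about $k/\log n$ actions whose old features nearly cancel, and pay about $dk/(\epsilon^2\log n)$. This suggests $\log n=\sqrt k$.

*Proof.* We choose a small absolute constant $c$, and then a large absolute constant $C_1$. If $d<C_1k^{3/2}$, the claim follows from Lemma 4.4. If $\sqrt k<C_1L_0$, it follows from Lemma 4.5(c). So assume $d\ge C_1k^{3/2}$ and $\sqrt k\ge C_1L_0$. Set
$$p=k-1,\quad D=d-p,\quad n=\lceil e^{\sqrt k}\rceil,\quad \nu^2=\frac{\epsilon^2}{32\sqrt k},\quad T=\Big\lfloor\frac{c\,d\sqrt k}{\epsilon^2L_0}\Big\rfloor .$$
For large $C_1$ we have $D\ge d/2$, $T\ge d$, $\log T\le2L_0$ and $\nu^{-2}\le T/k$. The constants $C$ below do not depend on $c$ or $C_1$.

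**Step 1: the action set.** Draw $x_i\sim\mathcal N(0,I_p/p)$ and $y_i\sim\mathcal N(0,I_D/D)$ independently for $i\in[n]$, and let $\mathcal A=\{(x_i,y_i):i\in[n]\}$. This set spans $\mathbb R^d$ almost surely. Let $X,Y$ have rows $x_i^\top,y_i^\top$, and let $X_H,Y_H$ keep the rows in $H\subset[n]$. With positive probability, all of the following hold.

- **(P1)** If $|H|\le p/16$, then $X_H=X'+F$, where all $|H|$ singular values of $X'$ lie in $[\frac12,\frac32]$ and $\|F\|_F^2\le24|H|/\sqrt k$.
- **(P2)** For all $i,j$ we have $|\langle y_i,y_j\rangle-\mathbf 1\{i=j\}|\le1/\sqrt k$. Also $\|Y_H\|\le2$ whenever $|H|=k$.
- **(P3)** For every polynomial $f$ of degree at most two, the fraction of $i$ with $f(y_i)>0$ is within $n^{-1/3}$ of $\mathbb P(f(y)>0)$, where $y\sim\mathcal N(0,I_D/D)$.

For (P1), Fact 1 shows that $X_H$ itself has the required singular values with probability at least $1/2$. By Fact 2, its squared Frobenius distance from the set of such matrices exceeds $6|H|\log n/p$ with probability at most $n^{-3|H|}$. Take a union bound over $H$, and use $\log n\le2\sqrt k$.

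For (P2), Bernstein's inequality and Fact 1 bound the failure probability by $2n^2e^{-D/(Ck)}+2n^ke^{-D/8}$, which is small. For (P3), apply Fact 4 and Markov's inequality, using $n\ge d^{C_1}$. Fix an action set with these properties.

**Step 2: reduction to one task.** Let $w\sim\mathcal N(0,\nu^2I_p)$, and let $\mathcal W$ be the event $\max_i|\langle x_i,w\rangle|\le\epsilon$. Property (P1) gives $\|x_i\|\le2$, so $\mathbb P(\mathcal W^c)\le2ne^{-4\sqrt k}\le0.01$. On $\mathcal W$, both $(w,0)$ and $(w,8\epsilon y_i)$ are admissible parameters. By (P2), under the latter, action $i$ beats every other action by more than $2\epsilon$.

Suppose an algorithm uses $N\le MT/100$ samples. Give it the tasks $(w_m,0)$, with the $w_m$ independent copies of $w$ conditioned on $\mathcal W$. Some task $m$ receives at most $T/100$ pulls in expectation. Changing that one task keeps the rank at most $p+1=k$.

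Simulate all other tasks internally, and abort if task $m$ is to be pulled more than $T$ times. After padding, this is a randomized single-task procedure with exactly $T$ pulls and an output $\hat\imath\in[n]\cup\{\bot\}$, where $\bot$ means abort. Let $\mathbb P_z$ be the law of its transcript, including its internal randomness, when the parameter is $(w,z)$ and $w$ is not conditioned. Markov's inequality and correctness give
$$\mathbb P_0(\hat\imath=\bot)\le0.02,\qquad \mathbb P_{8\epsilon y_i}\big(\hat\imath\notin\{i,\bot\}\big)\le0.11\quad(i\in[n]). \tag{3}$$

**Step 3: the likelihood ratio.** Under $\mathbb P_z$, the posterior of $w$ is Gaussian. Its covariance does not depend on $z$, and its mean is affine in $z$. So, given the past, the reward $r_t$ has law $\mathcal N(\mu_t+s_t\langle v_t,z\rangle,s_t^2)$, where $\mu_t,s_t,v_t$ are predictable and do not depend on $z$. Put
$$\xi_t=\frac{r_t-\mu_t}{s_t},\qquad S_t=\sum_{l\le t}v_l\xi_l,\qquad S=S_T,\qquad J=\sum_{t\le T}v_tv_t^\top .$$
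Under $\mathbb P_0$, each $\xi_t$ is standard Gaussian given the past, and
$$\mathcal L(z):=\frac{d\mathbb P_z}{d\mathbb P_0}=\exp\big(\langle z,S\rangle-\tfrac12z^\top Jz\big).$$

Let $i_t$ be the action at time $t$, and let $N_i$ count the pulls of action $i$. Integrating out $w$ in one step shows that the density of the transcript, up to a factor free of $z$, is
$$\exp\Big(-\tfrac12\min_w\Big\{\sum_t\big(r_t-\langle x_{i_t},w\rangle-\langle y_{i_t},z\rangle\big)^2+\|w\|^2/\nu^2\Big\}\Big).$$
Comparing the terms quadratic in $z$ gives $J=Y^\top QY$, where the symmetric $n\times n$ matrix $Q$ is defined by
$$\phi^\top Q\phi=\min_w\Big\{\sum_iN_i\big(\phi_i-\langle x_i,w\rangle\big)^2+\|w\|^2/\nu^2\Big\}. \tag{4}$$
In particular, $0\preceq Q\preceq\operatorname{diag}(N_i)$ and $\operatorname{tr}J\le2T$. Also $\mathbb E_0\|S\|^2=\mathbb E_0\operatorname{tr}J$.

**Step 4: a Gaussian alternative.** Let $z\sim\mathcal N(0,\sigma^2I_D)$ with $\sigma^2=64\epsilon^2/D$. The resulting mixture $\bar{\mathbb P}$ has likelihood ratio
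$$\bar{\mathcal L}=\det(I+\sigma^2J)^{-1/2}\exp\Big(\tfrac{\sigma^2}2S^\top(I+\sigma^2J)^{-1}S\Big).$$
For $A\succeq0$ we have $\log\det(I+A)\le\operatorname{tr}A$ and $(I+A)^{-1}\succeq I-A$. The terms of order $\sigma^2$ cancel in expectation, so
$$\mathrm{KL}(\mathbb P_0,\bar{\mathbb P})=-\mathbb E_0\log\bar{\mathcal L}\le\frac{\sigma^4}2\,\mathbb E_0[S^\top JS]\le\frac{C\sigma^4T^2L_0^2}{k}\le Cc^2 .$$
The second inequality is Lemma 5.5 below. For small $c$, Pinsker's inequality gives $\mathbb E_0(1-\bar{\mathcal L})_+\le1/20$. Hence $\mathbb P_0(\bar{\mathcal L}<1/2)\le0.1$.

**Step 5: the finite alternative.** We now replace the Gaussian by the $n$ points $8\epsilon y_i$. This resembles soft covering [Wyner, 1975], and (P3) makes it uniform over algorithms.

With $\mathbb P_0$-probability at least $0.78$, we have $\hat\imath\ne\bot$, $\bar{\mathcal L}\ge1/2$ and $\|S\|^2\le20T$. Fix such a transcript. For small $c$,
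$$\mathbb E_z\mathcal L(z)^2\le e^{2\sigma^2\|S\|^2}\le n^{1/8}.$$
With $B=n^{1/4}$, it follows that $\mathbb E_z\min\{\mathcal L(z),B\}\ge\frac12-n^{-1/8}$. The level sets of $\mathcal L$ are defined by quadratics. Integrate (P3) over levels in $(0,B)$, and then remove the term $i=\hat\imath$. This gives
$$\frac1n\sum_{i\ne\hat\imath}\mathcal L(8\epsilon y_i)\ge\frac12-n^{-1/8}-Bn^{-1/3}-\frac Bn\ge\frac14 .$$
Consequently,
$$\frac1n\sum_i\mathbb P_{8\epsilon y_i}\big(\hat\imath\notin\{i,\bot\}\big)=\mathbb E_0\Big[\mathbf 1\{\hat\imath\ne\bot\}\,\frac1n\sum_{i\ne\hat\imath}\mathcal L(8\epsilon y_i)\Big]\ge\frac{0.78}4>0.11 .$$
This contradicts (3). ∎

It remains to bound $S^\top JS$. The difficulty is that the learner may choose among exponentially many actions after seeing $S_t$. A union bound over all of them would lose a factor $\sqrt k$. We instead follow an action only from the time it becomes unusually aligned with $S_t$.

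**Lemma 5.5.** *In the setting above, $\mathbb E_0[S^\top JS]\le CT^2L_0^2/k$.*

*Proof.* Let $\phi_i(t)=\langle y_i,S_t\rangle$ and $\phi=\phi(T)$. Then $S^\top JS=\phi^\top Q\phi$.

Apply Lemma 5.6 below, and split off the top $\lceil\sqrt k\rceil$ eigenvalues of $Q$. If $f_i\ge0$ are the diagonal entries of that part, then
$$\|Q\|\le\frac{CT}{\sqrt k},\qquad Q_{ii}\le\frac{CT}k+f_i,\qquad\sum_if_i\le\frac{CTL_0}{\sqrt k}. \tag{5}$$
The martingale $\phi_i(t)$ has total predictable variation $q_i=y_i^\top Jy_i=(Yy_i)^\top Q(Yy_i)$. By (P2), every entry of $Yy_i-e_i$ is at most $1/\sqrt k$ in absolute value. Since $Q\preceq\operatorname{diag}(N_i)$,
$$q_i\le2Q_{ii}+2T/k. \tag{6}$$

Call action $i$ *exceptional at time $t$* if $\phi_i(t)^2>4\|S_t\|^2/k$. By the bound $\|Y_H\|\le2$, fewer than $k$ actions are exceptional at any time. None is exceptional at time zero.

Apply Fact 5, with failure probability $T^{-8}$, to each of these martingales:

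- the $D$ coordinates of $S_t$;
- for each $l\le T$ and $j\le k$, the process $\phi_i(t)-\phi_i(l)$ for $t\ge l$, where $i$ is the $j$-th exceptional action at time $l$, if there is one.

In the second family, $i$ is determined at time $l$, so the coefficients are predictable. All variations are at most $4T$. Also apply a Gaussian tail bound to each $\xi_t$. Outside an event of probability at most $3T^{-6}$, we obtain
$$\max_t\|S_t\|^2\le CL_0(D+\operatorname{tr}J)\le CL_0T,\qquad\max_t\xi_t^2\le CL_0,$$
and $(\phi_i(T)-\phi_i(l))^2\le CL_0(1+q_i)$ whenever $i$ is exceptional at time $l$.

On this good event, an action that is never exceptional has $\phi_i^2\le CL_0T/k$. If $i$ first becomes exceptional at time $l$, then
$$|\phi_i|\le\frac{2\|S_{l-1}\|}{\sqrt k}+\sqrt{q_i}\,|\xi_l|+|\phi_i(T)-\phi_i(l)| .$$
In both cases, (5) and (6) give $\phi_i^2\le CL_0(T/k+f_i)$. Write $\phi=\phi'+\phi''$ with $(\phi'_i)^2\le CL_0T/k$ and $(\phi''_i)^2\le CL_0f_i$. Then
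$$\phi^\top Q\phi\le2\sum_iN_i(\phi'_i)^2+2\|Q\|\,\|\phi''\|^2\le\frac{CT^2L_0^2}k .$$

Finally, $S^\top JS\le(\operatorname{tr}J)^2\sum_t\xi_t^2\le4T^2\sum_t\xi_t^2$ always holds. By Cauchy–Schwarz, the bad event contributes $O(1)$ to the expectation. ∎

The last lemma makes the masking precise. However the pulls are allocated, the old features hide all but a few directions.

**Lemma 5.6.** *Assume (P1) and $\nu^{-2}\le T/k$, with $k$ sufficiently large. For every allocation with $\sum_iN_i\le T$ and every $j\in[n]$,*
$$\lambda_j(Q)\le CT\Big(\frac1k+\frac1{j\sqrt k}\Big).$$

*Proof.* Fix an integer $1\le s\le p/16$, and let $H$ contain the $s$ most pulled actions. Put $t=T/s$, so that $N_i\le t$ outside $H$. We find a subspace of small codimension on which $\phi^\top Q\phi\le200t\|\phi\|^2$.

By (P1) and Mirsky's inequality, at most $16\|F\|_F^2\le384s/\sqrt k$ singular values of $X_H$ are below $1/4$. Require $\phi_H$ to be orthogonal to the corresponding left singular vectors. Then the pseudoinverse solution $w=X_H^+\phi_H$ satisfies $X_Hw=\phi_H$ and $\|w\|\le4\|\phi\|$.

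Next let $A=\sum_{i\notin H}(N_i/t)x_ix_i^\top$. Its weights lie in $[0,1]$ and sum to at most $s$. So $A$ is a convex combination of matrices $X_{H'}^\top X_{H'}$ with $|H'|\le s$. By (P1), each of these is at most $\frac92I+2F^\top F$ for its own $F$. Therefore
$$A\preceq\tfrac92I+\bar F,\qquad\bar F\succeq0,\qquad\operatorname{tr}\bar F\le48s/\sqrt k .$$
Require $w$ to be orthogonal to the eigenvectors of $\bar F$ with eigenvalue above one. This adds at most $48s/\sqrt k$ linear conditions on $\phi$, and gives $w^\top Aw\le\frac{11}2\|w\|^2$.

Insert this $w$ in (4). The terms in $H$ vanish and $\nu^{-2}\le t$, so
$$\phi^\top Q\phi\le2t\|\phi\|^2+2t\,w^\top Aw+t\|w\|^2\le200t\|\phi\|^2 .$$
The codimension is at most $432s/\sqrt k$. By Courant–Fischer, $\lambda_j(Q)\le200T/s$ whenever $j>432s/\sqrt k$. Take $s=\lfloor\min\{p/16,\ j\sqrt k/500\}\rfloor$. ∎

## 6 Conclusion

When every task must be solved, a shared representation has three costs: learning it, using it, and checking that it still applies. We determined their sum up to logarithmic factors in four settings. In the worst case over action sets, checking dominates when there are many tasks and $k\ll d^{2/3}$. It remains open to describe the checking cost of a given action set in terms of its geometry, and to find the exact logarithmic factors.

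## A Technical Lemmas and Omitted Proofs

We use five standard facts.

**Fact 1** [Davidson and Szarek, 2001]. For $s\le p$, all singular values of an $s\times p$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.

**Fact 2** [Ledoux, 2001]. If a closed set has standard Gaussian measure at least $1/2$, a standard Gaussian vector is at distance more than $t$ from it with probability at most $e^{-t^2/2}$.

**Fact 3** [Tropp, 2015]. Suppose independent positive semidefinite $u\times u$ matrices have norm at most $R$, and their sum has mean $I$. Then the sum has an eigenvalue below $1/2$ with probability at most $ue^{-1/(8R)}$.

**Fact 4** [Vershynin, 2018]. Over a class of sets of VC dimension $v$, the expected largest deviation between probability and frequency in $n$ independent draws is at most $C\sqrt{v/n}$. The sets $\{f>0\}$, for polynomials $f$ of degree at most two on $\mathbb R^D$, have $v\le\binom{D+2}2$.

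**Fact 5** [Abbasi-Yadkori et al., 2011, Theorem 1]. Let $g_t$ be predictable scalars, let $\xi_t$ be conditionally standard Gaussian, and put $q_t=\sum_{l\le t}g_l^2$. With probability at least $1-\eta$, for all $t$,
$$\Big(\sum_{l\le t}g_l\xi_l\Big)^2\le(1+q_t)\log\frac{1+q_t}{\eta^2}.$$

**Lemma A.1.** *Let $u=\dim U$. Stage 1 takes $\widetilde O(u^2/\epsilon^2)$ pulls and satisfies (1) with probability at least $1-\delta'$.*

*Proof.* Let $V_0=P_U^\perp+\rho P_U$. Each appended action multiplies $\det V$ by more than five, so after $s$ steps $\det V\ge5^s\rho^u$. By Fischer's inequality, $\det V$ is at most the product of the determinants of its diagonal blocks on $U$ and $U^\perp$. These are at most $(\rho+s)^u$ and $e^s$. Thus $(5/e)^s\le(1+s/\rho)^u$, so the loop ends with $s=O(uL_0)$. This gives the number of pulls.

Let $\xi_j=\bar r_j-\langle a_j,\theta_m\rangle$. With probability at least $1-\delta'$, we have $\|\xi\|\le\epsilon/32$. Since $\tilde\theta-\theta_m=V^{-1}(\sum_j\xi_ja_j-V_0\theta_m)$,
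$$\|\tilde\theta-\theta_m\|_V\le\|\xi\|+\|\theta_m\|_{V_0}\le\frac\epsilon{32}+\operatorname{dist}(\theta_m,U)+\sqrt{\rho d}=\operatorname{dist}(\theta_m,U)+\frac\epsilon{16}.$$
Every action has $\|a\|_{V^{-1}}\le2$, so Cauchy–Schwarz gives (1). ∎

The next lemma is a form of Levin's work-investment strategy [see Goldreich, 2017].

**Lemma A.2.** *Let $\Delta=\operatorname{dist}(\theta_m,U)$ and $1\le R\le3d$. Suppose the learner can draw a random design that determines an unobserved number $Z\ge0$ with*
$$\Delta^2/2\le\mathbb EZ\le\Delta^2,\qquad\mathbb EZ^2\le R\Delta^4 .$$
*Suppose that, given the design and any $t>0$, it can distinguish $Z\le t/4$ from $Z\ge t$ with probability $3/4$ using $O(b+h/t)$ pulls. Then there is a valid check for estimation with $\widetilde O(Rb+h/\epsilon^2)$ pulls.*

*Proof.* Let $\ell=\lceil\log_2(64R)\rceil$ and $t_j=2^j\epsilon^2/128$. In one round, for each $0\le j<\ell$, draw $2^j$ independent designs and test each at threshold $t_j$. The round *fires* if any test reports a large value. Run $CL$ rounds, and reject if more than half fire. Otherwise accept with answer $\tilde\theta$.

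Repeat each test $CL$ times and take the majority. Then, with probability at least $1-\delta'/2$, every test with $Z\le t_j/4$ or $Z\ge t_j$ is answered correctly. The total cost is $\widetilde O(Rb+h/\epsilon^2)$.

Suppose $\Delta\ge\epsilon/4$, and let $W=Z/\Delta^2$. The ranges $W<1/8$ and $W\ge8R$ each contribute at most $1/8$ to $\mathbb EW\ge1/2$. Splitting the remaining range dyadically gives
$$\sum_{j<\ell}2^j\,\mathbb P(Z\ge t_j)\ge\sum_{j<\ell}2^j\,\mathbb P(W\ge2^j/8)\ge1 .$$
So a round contains a design with $Z\ge t_j$ with probability at least $1-1/e$.

Suppose instead that $\Delta\le\alpha$. By Markov's inequality, a round contains a design with $Z>t_j/4$ with probability at most $512\ell\alpha^2/\epsilon^2$. This is at most $1/4$ for large $C_0$.

By Hoeffding's inequality, with total failure probability at most $\delta'$, the check rejects in the first case and accepts in the second. Finally, if $\Delta<\epsilon/4$, then (1) shows that $\tilde\theta$ is a correct answer. ∎

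*Proof of Lemma 4.4.* Let $(M',p)$ be either $(k-1,d-1)$ or $(M,k-1)$, and put $h=20\epsilon$. For $m\le M'$, draw independent uniform signs $\varsigma_{m,j}$ and set
$$\theta_m=\beta e_1+\frac h{\sqrt p}\sum_{j=1}^p\varsigma_{m,j}\,e_{j+1}.$$
All other tasks equal $e_1$. In both cases the rank is at most $k$. For estimation take $\beta=\sqrt{1-h^2}$, so that all norms equal one. For identification take $\beta=0$, so that the optimal values do not depend on the signs.

Guess each sign from the corresponding coordinate of the answer. A correct estimate gets at most a fraction $\epsilon^2/h^2$ of its signs wrong. A correct action satisfies $\|\hat a_m-\theta_m/h\|^2\le2\epsilon/h=1/10$, so it gets at most a tenth wrong. The expected fraction of wrong signs is therefore at most $1/10+\delta\le1/5$.

The divergence between an instance and the one with $\varsigma_{m,j}$ flipped is $\frac{2h^2}p\,\mathbb E\sum_{t:\,m_t=m}a_t(j+1)^2$. Its average over the signs and the $M'p$ pairs $(m,j)$ is at most $2h^2N/(M'p^2)$. By Pinsker's and Jensen's inequalities, the expected fraction of wrong signs is at least
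$$\frac12\Big(1-h\sqrt{\frac N{M'p^2}}\Big).$$
Hence $N=\Omega(M'p^2/\epsilon^2)$. The two choices of $(M',p)$ give the two terms. ∎
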